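\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\tbu}{\tilde{\mathbf u}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\PP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\title{No-slip walls and a sharp gain threshold for the relaxation Newton iteration in Rayleigh--B\'enard convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martinez, Murri and Whitehead observed numerically that the relaxation Newton iteration (RNI) fails to recover the parameters of two-dimensional Rayleigh--B\'enard convection, and asked how far the scheme extends to partial differential equations. We show that no-slip walls obstruct it. For a large nudging gain $\mu$ and complete observations of vorticity and temperature, an update multiplies the error in the Rayleigh number by about $-\frac12\Gamma\sqrt\mu$, unless the Prandtl error is much the larger of the two. Here $\Gamma\ge0$ is an explicit functional of the temperature, and it is positive for convection rolls near onset. If wavenumbers up to a large $N$ are observed in a steady flow with $\Gamma>0$, and degenerate updates are skipped, then the threshold for convergence is $\mu\sim(\pi\Gamma/6)^{1/2}N^{5/2}$. The exponent is the same for unsteady flows if $\Gamma$ and the horizontal temperature gradient stay away from zero at the update times. For such flows the scheme also fails at all large gains in the classical range $\mu h^2\le1$, for every orthogonal projection of resolution $h$. In that range the unmodified two-parameter scheme diverges on rolls near onset from open cones of initial guesses with vertex at the true parameters. A Gauss--Newton update using the same data converges in all of these regimes.
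\end{abstract}

\section{Introduction}

The relaxation Newton iteration (RNI) estimates the coefficients of a dissipative system while data are being assimilated. It originates with Carlson, Hudson and Larios \cite{CHL}. Martinez, Murri and Whitehead \cite{MMW} interpreted it as a Newton scheme, gave convergence criteria in finite dimensions, and tested it on two-dimensional Rayleigh--B\'enard convection (RBC). There it failed. Yet a variant $\mathrm{RNI}^+$ that retains more terms succeeded, and the original update does recover the viscosity of periodic Navier--Stokes flows \cite{CHL,Martinez}. Two possible causes are proposed in \cite[Section 4.1]{MMW}. The scheme might need a larger gain or a better initial guess than is practical, or some term discarded in its derivation might not be negligible. The extent to which RNI applies to partial differential equations is left open there.

We show that between no-slip walls a discarded term is not negligible, and we find the gain needed to suppress it. Let $\mu$ be the gain and $h$ the resolution of the observations. All of our results concern the nonlinear equations with $\min\{\mu,h^{-2}\}$ large. They assume that updates are separated by a fixed time, that the first follows a spin-up period, and that the horizontal temperature gradient stays away from zero at the update times.

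Our first result, Theorem \ref{thm:step}, describes one update. Let $a_n$ be the error in the Rayleigh number, and suppose the error in the inverse Prandtl number is not much larger. If the wavenumbers up to $N=1/h$ are observed, then
\begin{equation}\label{eq:intro}
a_{n+1}\approx-\Gamma\,m(\mu,N)\,a_n,\qquad
m(\mu,N)\sim\begin{cases}\frac12\sqrt\mu,&\mu\ll N^2,\\[2pt] \frac\pi6N^5\mu^{-2},&\mu\gg N^2.\end{cases}
\end{equation}
The function $m$ is explicit. The number $\Gamma\in[0,\frac12]$, defined in \eqref{def:Gamma}, measures the slip of the solenoidal part of the buoyancy force along the walls.

Theorem \ref{thm:threshold} turns this into a threshold for the scheme in which updates with a degenerate denominator are skipped, as \cite{MMW} recommends. If $\Gamma$ is bounded below at the update times, a gain of order $N^{5/2}$ is necessary and sufficient for convergence. For steady flows the threshold is $(\pi\Gamma/6)^{1/2}N^{5/2}$, with the sharp constant. Below it the scheme fails from arbitrarily accurate initial guesses. At a fixed gain, therefore, observing more modes destroys convergence. The failure is not tied to spectral data: it occurs for every orthogonal projection of resolution $h$ in the classical range $\mu h^2\le1$ of \cite{AOT}. The data themselves are sufficient, since a Gauss--Newton update converges in all these regimes (Corollary \ref{cor:GN}).

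Finally, Theorem \ref{thm:literal} and Corollary \ref{cor:rolls} treat the two-parameter scheme exactly as written in \cite{MMW}, with no update skipped. On the convection rolls near onset, with $\mu h^2\le1$, it diverges from open cones of initial guesses. The error grows by a factor of order $\sqrt\mu$ per step until the iterates leave a prescribed bounded set.

We prove that $\Gamma>0$ only for these rolls. For other flows it is a hypothesis, although $\Gamma=0$ imposes infinitely many linear constraints on the temperature. We also do not certify the particular simulation in \cite{MMW}. Its velocity boundary conditions are not written out there, it uses a Chebyshev discretization, and we do not quantify how large $\mu$ and $h^{-1}$ must be.

\subsection{Connection to continuous data assimilation}
The underlying filter is that of Azouani, Olson and Titi \cite{AOT}. It was applied to convection in \cite{FJT}, to vorticity data in \cite{FJJT}, and with an incorrect Prandtl number in \cite{FGMMW}. Gains beyond the range $\mu h^2\le1$ are studied in \cite{CFMV,DLR}. The negative results in \cite{TV,FTV} concern recovery of the state. In our setting the state error obeys the expected bounds, uniformly in $h$ (Lemma \ref{lem:state}), and the parameter update is what fails.

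The mechanism is a Stokes boundary layer of width $\mu^{-1/2}$, created by the feedback. Such layers are familiar from projection methods, where the time step plays the role of $1/\mu$ \cite{OID,EL}. Imposing no-slip through integral constraints on the vorticity, as we do, is also classical \cite{QV}. Their effect on parameter recovery appears not to have been noticed.

\subsection{Other results on parameter recovery}
Convergence of RNI under non-degeneracy conditions was proved for the Lorenz system in \cite{CHLMNW}, and for the periodic Navier--Stokes equations with $\mu\lesssim N^2$ in \cite{Martinez}. Optimization approaches are analyzed in \cite{BH,ABH,MSW}. The closest work, after \cite{MMW}, is that of Newey, Whitehead and Carlson \cite{NWC}. They derived RNI and its Gauss--Newton counterpart from a formal large-$\mu$ approximation, which here would say that the observed vorticity error is $a_n\theta_x/\mu$. Newey and Whitehead \cite{NW} recently justified the approximation in finite dimensions. Lemmas \ref{lem:layer} and \ref{lem:vort} show that between no-slip walls the correction can exceed this term by a factor of order $\mu^{1/4}$.

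\subsection{Organization of the paper}
Section \ref{sec:setup} states the assumptions and derives the first regime of \eqref{eq:intro} formally. Section \ref{sec:nudged} contains the estimates for the nudged system. Section \ref{sec:RNI} proves the threshold, Section \ref{sec:rolls} treats the unmodified scheme and the rolls, and Section \ref{sec:conc} concludes.

\section{Parameter recovery between no-slip walls}\label{sec:setup}

\subsection{Standing assumptions}
Let $\Omega=(\mathbb R/L\mathbb Z)\times(0,1)$ and $\nabla^\perp=(\partial_y,-\partial_x)$. We write $\|\cdot\|$ and $\lb\cdot,\cdot\rb$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\partial$ for the norm of $L^2(\partial\Omega)$. Let $D=-\Delta$ with Dirichlet boundary conditions. In the scaling of \cite[Section 4.1]{MMW}, with $R=\mathrm{Ra}$ and $\kappa=\mathrm{Pr}^{-1}$, the reference system is
\begin{equation}\label{eq:RBC}
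\zeta_t+\bu\cdot\nabla\zeta=\Delta\zeta+R\theta_x,\qquad
\theta_t+\bu\cdot\nabla\theta=\kappa\Delta\theta,
\end{equation}
where $\bu=\nabla^\perp\Psi$ and $\zeta=-\Delta\Psi$. On $\partial\Omega$ we impose $\theta=1-y$ and $\Psi=\Psi_y=0$, that is, no slip and no net flux. The nudged system has the same boundary conditions:
\begin{equation}\label{eq:nudged}
\begin{aligned}
\tilde\zeta_t+\tbu\cdot\nabla\tilde\zeta&=\Delta\tilde\zeta+\tilde R\tilde\theta_x-\mu I_h(\tilde\zeta-\zeta),\\
\tilde\theta_t+\tbu\cdot\nabla\tilde\theta&=\tk\Delta\tilde\theta-\mu I_h(\tilde\theta-\theta).
\end{aligned}
\end{equation}
The observation operator $I_h$ is an orthogonal projection in $L^2(\Omega)$ such that
\begin{equation}\label{eq:interp}
\|\phi-I_h\phi\|\le h\|\nabla\phi\|,\qquad\phi\in H^1_0(\Omega).
\end{equation}
We consider two cases.
\begin{itemize}
\item[(O1)] $I_h$ projects onto the eigenfunctions of $D$ with eigenvalue at most $N^2$, where $N=1/h\le\infty$. No relation between $\mu$ and $N$ is imposed.
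\item[(O2)] $I_h$ is any orthogonal projection satisfying \eqref{eq:interp}, and $\mu h^2\le1$. This includes local averages and $L^2$ projections onto finite element or polynomial spaces.
\end{itemize}
The effective relaxation rate is $\sigma=\min\{\mu,h^{-2}\}$, so $\sigma=\mu$ in case (O2).

Denote the state errors by
\[
\psi=\tilde\Psi-\Psi,\quad\bw=\nabla^\perp\psi,\quad z=D\psi,\quad\eta=\tilde\theta-\theta,\quad W=(\bw,\eta),
\]
and set
\[
f=\theta_x,\qquad p=\Delta\theta,\qquad r=\mu I_hz,\qquad\rho=\mu I_h\eta.
\]
On $[t_n,t_{n+1}]$ the system \eqref{eq:nudged} is run with $(\tilde R,\tk)=\Lambda^{(n)}=(R^{(n)},\kappa^{(n)})$. The RNI updates of \cite[Section 4.1]{MMW} are
\begin{equation}\label{def:RNI}
R^{(n+1)}=R^{(n)}-\frac{\|r\|^2}{\lb I_hf,r\rb}\bigg|_{t_{n+1}},\qquad
\kappa^{(n+1)}=\kappa^{(n)}-\frac{\|\rho\|^2}{\lb I_hp,\rho\rb}\bigg|_{t_{n+1}}.
\end{equation}
We call them the Rayleigh update and the Prandtl update. To make the skipping of degenerate updates precise, fix any $\gamma\in(0,\frac12)$. An update is \emph{guarded} if it is carried out exactly when, respectively,
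\begin{equation}\label{def:guard}
|\lb I_hf,r\rb|>\gamma\|I_hf\|\|r\|,\qquad|\lb I_hp,\rho\rb|>\gamma\|I_hp\|\|\rho\|,
\end{equation}
and the parameter is otherwise left unchanged. The model errors are $a_n=R^{(n)}-R$ and $b_n=\kappa^{(n)}-\kappa$. Since the state remembers earlier errors, we measure them by
\[
E_0=\max\{|a_0|,|b_0|\}>0,\qquad E_n=\max\{|a_n|,|b_n|,\sigma^{-1/2}E_{n-1}\}.
\]
Fix $A\ge2$, as large as desired, and take as admissible parameters
\[
\PP=\{(\tilde R,\tk):|\tilde R-R|\le A,\ A^{-1}\le\tk/\kappa\le A\}.
\]
With dots denoting time derivatives, we assume the following throughout.
\begin{itemize}
\item[(A1)] The reference solution is smooth, and each of its derivatives is bounded on $\overline\Omega\times[0,\infty)$.
\item[(A2)] There are $\tau,d>0$ such that $t_{n+1}-t_n\ge\tau$ and $\|\theta_x(t_{n+1})\|\ge d$ for all $n\ge0$.
\item[(A3)] $\Lambda^{(0)}\in\PP$, $\|W(t_0)\|\le E_0$ and $\|\dot W(t_0^+)\|\le\sigma E_0$.
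\end{itemize}
Assumption (A1) holds on the global attractor. For large $\sigma$, the bounds in (A3) hold if the initial state is exact. They also hold for any initial state after a sufficiently long spin-up with $\Lambda^{(0)}$; see Remark \ref{rem:spin}.

Constants $c,C>0$ may depend on $L,R,\kappa,A,\tau,d,\gamma$ and the bounds in (A1), but never on $\mu$, $I_h$ or $n$. All statements assume $\sigma\ge\sigma_0$, where $\sigma_0$ has the same dependence. We take $W(0)\in H^2\cap H^1_0$. The feedback is a linear term of lower order, so the standard two-dimensional theory \cite[Chapter III]{Temam} applies. It gives a unique solution, continuous in $H^2$, with $\dot W\in C_tL^2\cap L^2_tH^1_0$ on each $[t_n,t_{n+1}]$. This justifies the energy estimates below.

The temperature equation shows that $p=0$ on $\partial\Omega$. Hence $f=\Delta f=0$ there, and
\begin{equation}\label{eq:fp}
\|D^2f\|+\|Dp\|\le C.
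\end{equation}
Also $\|p\|\ge\pi\|f\|$, so (A2) and \eqref{eq:interp} give $\|I_hf\|,\|I_hp\|\ge c$ at the update times.

\subsection{Derivation of the amplification factor}
The following argument is formal and is not used in the proofs. Let $I_h$ be the identity, let $\tk=\kappa$ and $a=\tilde R-R$, and keep only the terms $-\Delta z+\mu z=af$ in the error equation. In the interior $z\approx af/\mu$, so $\bw\approx(a/\mu)\nabla^\perp D^{-1}f$. This field slips along the walls with speed $ag/\mu$, where
\begin{equation}\label{def:Gamma}
g=\partial_yD^{-1}\theta_x\big|_{\partial\Omega}.\qquad\text{We define}\qquad\Gamma=\frac{\|g\|_\partial^2}{\|\theta_x\|^2}.
\end{equation}
Near $y=0$ the slip is cancelled by a layer $-(a/\mu)ge^{-\sqrt\mu y}$, whose vorticity has size $|ag|\mu^{-1/2}$. The same happens near $y=1$. The layers contribute to the numerator in \eqref{def:RNI}, but hardly at all to the denominator:
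\[
\|r\|^2\approx a^2\big(\|f\|^2+\tfrac12\sqrt\mu\|g\|_\partial^2\big),\qquad\lb f,r\rb\approx a\|f\|^2.
\]
The new error is therefore about $-\frac12\Gamma\sqrt\mu\,a$. For finite $N$ we will find that $\frac12\sqrt\mu$ is replaced by
\begin{equation}\label{def:m}
m(\mu,N)=\sqrt\mu\;\Phi\Big(\frac N{\sqrt\mu}\Big),\qquad
\Phi(s)=\frac\pi4\,\frac{\arctan s-s/(1+s^2)}{(\arctan s+1/s)^2}.
\end{equation}
The function $\Phi$ is positive and continuous on $(0,\infty]$. Since its numerator equals $\int_0^s2x^2(1+x^2)^{-2}dx$, we have
\begin{equation}\label{eq:Phi}
\Phi(\infty)=\tfrac12,\qquad\Phi(s)\le\tfrac\pi6s^5,\qquad\Phi(s)\sim\tfrac\pi6s^5\quad(s\to0).
\end{equation}

\section{The nudged convection system}\label{sec:nudged}

\subsection{The stationary problem and its boundary layer}
We expand functions in the orthonormal basis $(2/L)^{1/2}e^{ikx}\sin\xi y$, where $k\in\frac{2\pi}L\mathbb Z$ and $\xi\in\{\pi,2\pi,\dots\}$. The corresponding eigenvalue of $D$ is $\lambda=k^2+\xi^2$. A \emph{sector} $\alpha$ consists of one $k$ together with all $\xi$ for which $\xi/\pi$ has a given parity. Sums over $\xi$ run over one sector, and we omit $\alpha$ from the coefficients. For $\phi$ in the domain of $D$, put $\partial_\alpha\phi=2\sum_\xi\xi\phi_\xi$. Evaluating the series for $\phi_y$ at $y=0$ and $y=1$ gives
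\begin{equation}\label{eq:trace}
\|\phi_y\|_\partial^2=\sum_\alpha|\partial_\alpha\phi|^2.
\end{equation}
Thus $\phi$ belongs to $V=H_0^2(\Omega)$ exactly when every $\partial_\alpha\phi$ vanishes. Since $4\sum_\xi\xi^{-2}\le\frac12$, the Cauchy--Schwarz inequality also gives $\Gamma\le\frac12$.

On $V$ define
\[
B(\psi,\phi)=\lb D\psi,D\phi\rb+\mu\lb I_hD\psi,\phi\rb,\qquad\|\phi\|_\sigma^2=\|D\phi\|^2+\sigma\|\nabla\phi\|^2,
\]
and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\sigma$. In case (O1) we use the symbol
\begin{equation}\label{eq:omega}
\omega=\lambda+\mu\one_{\lambda\le N^2},\qquad\text{for which}\quad\omega\ge\max\{\lambda,\sigma\},\quad\text{and}\quad\omega\le2\lambda\ \text{ if }\lambda>\sigma.
\end{equation}

\begin{lemma}\label{lem:T}
We have $B(\phi,\phi)\ge\frac12\|\phi\|_\sigma^2$ on $V$. For $G\in V^*$, the unique solution $TG\in V$ of $B(TG,\cdot)=G$ satisfies
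\[
\|TG\|_\sigma\le2\|G\|_*,\qquad\|\mu I_hDTG\|\le C\sigma\|G\|_*.
\]
\end{lemma}

\begin{proof}
In case (O1), $B$ has symbol $\lambda\omega\ge\frac12(\lambda^2+\sigma\lambda)$. In case (O2),
\[
B(\phi,\phi)=\|\phi\|_\sigma^2-\mu\lb D\phi,\phi-I_h\phi\rb\ge\|\phi\|_\sigma^2-\sqrt\mu\|D\phi\|\|\nabla\phi\|\ge\tfrac12\|\phi\|_\sigma^2.
\]
The Lax--Milgram lemma gives $T$ and the first bound. If $\sigma=\mu$, the second follows at once.

It remains to treat (O1) with $\sigma=N^2<\mu$. Let $\varphi=\mu I_hDTG$. In each sector with $|k|\le N$, add to $\varphi$ the unobserved coefficients $-c_\alpha\xi$ for $N<\xi\le2N$, where
\[
c_\alpha=\sum_{\xi\le N}\xi\varphi_\xi\Big/\sum_{N<\xi\le2N}\xi^2.
\]
The resulting function $\phi$ lies in $V$, and $I_h\phi=\varphi$. The denominator is at least $cN^3$, so the Cauchy--Schwarz inequality gives $\|\phi\|\le C\|\varphi\|$. All modes of $\phi$ have $\lambda\le5N^2$, whence $\|\phi\|_\sigma\le C\sigma\|\varphi\|$. Therefore
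\[
\|\varphi\|^2=\lb\varphi,\phi\rb=G(\phi)-\lb DTG,D\phi\rb\le3\|G\|_*\|\phi\|_\sigma\le C\sigma\|G\|_*\|\varphi\|.\qedhere
\]
\end{proof}

The boundary layer is the function
\begin{equation}\label{def:ell}
\ell=\mu I_hDTf-f=-\Delta^2Tf.
\end{equation}
The next lemma computes its size and shows that it is almost orthogonal to $f$.

\begin{lemma}\label{lem:layer}
In both cases,
\begin{equation}\label{eq:layer1}
\|DTf\|\le C\sigma^{-3/4},\qquad|\lb\ell,f\rb|\le C\sigma^{-1/4}.
\end{equation}
In case (O1),
\begin{equation}\label{eq:layer2}
\big|\,\|\ell\|-m(\mu,N)^{1/2}\|g\|_\partial\big|\le C\sigma^{-1/4}.
\end{equation}
In case (O2),
\begin{equation}\label{eq:layer3}
\|\nabla(Tf-\mu^{-1}D^{-1}f)\|\le C\mu^{-5/4},\qquad c\|g\|_\partial^6\,\mu^{1/4}-C\le\|\ell\|\le C\mu^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the solution in case (O1).} Write $\lb k\rb=1+|k|$ and $F_\alpha=\lb k\rb\sum_\xi\xi|f_\xi|$. Since $\lb k\rb\xi\le2\lambda^{3/2}/\xi$, we have $\sum_\alpha F_\alpha^2\le C$ by \eqref{eq:fp}. Define
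\[
K_\alpha=4\sum_\xi\frac{\xi^2}{\lambda\omega},\qquad
J_\alpha=4\sum_{\xi:\,\lambda\le N^2}\frac{\mu^2\xi^2}{(\lambda+\mu)^2},\qquad
q_\alpha=2\sum_\xi\frac{\xi f_\xi}{\lambda\omega},\qquad
\beta_\alpha=-\frac{q_\alpha}{K_\alpha}.
\]
If $\xi^2>\sigma+k^2$, then $\lambda\omega\le8\xi^4$ by \eqref{eq:omega}. Keeping only these terms of $K_\alpha$, and using $\omega\ge\sigma$ in $q_\alpha$, we find
\begin{equation}\label{eq:beta}
K_\alpha\ge c(\sigma+k^2)^{-1/2},\qquad\lb k\rb|q_\alpha|\le2\sigma^{-1}F_\alpha,\qquad|\beta_\alpha|\le C\sigma^{-1/2}F_\alpha.
\end{equation}
Let $Z$ be the function with coefficients
\begin{equation}\label{eq:Z}
Z_\xi=(f_\xi+2\xi\beta_\alpha)/\omega.
\end{equation}
Since $\sum_\xi\xi^2/\omega^2\le C\sigma^{-1/2}$, we have $\|Z\|\le C\sigma^{-3/4}$. Next, $\partial_\alpha D^{-1}Z=q_\alpha+K_\alpha\beta_\alpha=0$, so $D^{-1}Z\in V$. For $\phi\in V$,
\[
B(D^{-1}Z,\phi)=\lb f,\phi\rb+\sum_\alpha\beta_\alpha\overline{\partial_\alpha\phi}=\lb f,\phi\rb.
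\]
Thus $Z=DTf$. It follows that $\ell=\ell^0+\ell^1$, where
\[
\ell^0_\xi=\frac{2\mu\xi\beta_\alpha}{\lambda+\mu}\one_{\lambda\le N^2},\qquad\ell^1_\xi=-\frac\lambda\omega f_\xi.
\]
Here $\|\ell^1\|\le C/\sigma$ and $|\lb\ell^0,f\rb|\le2\sum_\alpha|\beta_\alpha|F_\alpha\le C\sigma^{-1/2}$. This proves \eqref{eq:layer1} in case (O1). Note also that $\|\ell^0\|^2=\sum_\alpha J_\alpha|\beta_\alpha|^2$.

\emph{Step 2: the size of the layer in case (O1).} Let
\[
K=\frac2\pi\int_0^\infty\frac{d\xi}{\xi^2+\mu\one_{\xi\le N}},\qquad J=\frac2\pi\int_0^N\frac{\mu^2\xi^2\,d\xi}{(\xi^2+\mu)^2}.
\]
Then $K\asymp\sigma^{-1/2}$ and $J\asymp\sigma^{3/2}$, and evaluating the integrals gives $J/(\mu K)^2=m(\mu,N)$. We claim that
\begin{equation}\label{eq:KJ}
|K_\alpha-K|\le C\lb k\rb\sigma^{-1},\qquad|J_\alpha-J|\le C\lb k\rb\sigma\qquad\text{if }\lb k\rb\le\tfrac12\sqrt\sigma.
\end{equation}
The points of a sector have spacing $2\pi$. Hence $4\sum_\xi$ differs from $\frac2\pi\int_0^\infty d\xi$ by at most four times the total variation of the summand. The summand of $K_\alpha$ is the product of the increasing function $\xi^2/\lambda\le1$ and the function $1/\omega\le1/\sigma$, which has at most two monotone pieces. Its variation is at most $C/\sigma$. The summand $j_k(\xi)$ of $J_\alpha$, including its cutoff, is unimodal and bounded by $\sigma$. Its variation is at most $2\sigma$.

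It remains to compare the integrals at $k$ with those at $k=0$. The cutoffs differ only on $(\sqrt{N^2-k^2},N]$, an interval of length at most $|k|$, which is absent if $N=\infty$. It contributes at most $|k|/\sigma$ and $|k|\sigma$, respectively. Elsewhere, with $\omega_0$ the value of $\omega$ at $k=0$,
\[
\Big|\frac{\xi^2}{\lambda\omega}-\frac1{\omega_0}\Big|\le\frac{k^2}{\sigma(k^2+\xi^2)}+\frac{4k^2}{(\xi^2+\sigma)^2},\qquad0\le j_0-j_k\le\frac{2k^2}\mu j_0.
\]
For $|k|\le\sqrt\sigma$ these bounds integrate to at most $C|k|/\sigma$ and $C|k|\sigma$. This proves \eqref{eq:KJ}.

We deduce that in every sector
\begin{equation}\label{eq:ratio}
\big|J_\alpha^{1/2}/K_\alpha-J^{1/2}/K\big|\le C\lb k\rb\sigma^{3/4}.
\end{equation}
For $\lb k\rb\le\frac12\sqrt\sigma$ this follows from \eqref{eq:KJ} and \eqref{eq:beta}. For larger $k$ each of the two terms obeys the bound separately, because $j_k\le j_0$ gives $J_\alpha\le C\sigma^{3/2}$.

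Finally, $|1/\omega-1/\mu|\le\lambda/\sigma^2$, as one checks separately for $\lambda\le N^2$ and $\lambda>N^2$. With $g_\alpha=\partial_\alpha D^{-1}f$, this gives $|q_\alpha-g_\alpha/\mu|\le2\sigma^{-2}F_\alpha$. By \eqref{eq:beta} and \eqref{eq:ratio},
\[
\Big|\frac{J_\alpha^{1/2}}{K_\alpha}q_\alpha-\frac{J^{1/2}}{\mu K}g_\alpha\Big|\le C\sigma^{3/4}\lb k\rb|q_\alpha|+C\sigma^{5/4}|q_\alpha-g_\alpha/\mu|\le C\sigma^{-1/4}F_\alpha.
\]
The triangle inequality for square-summable sequences and \eqref{eq:trace} now give \eqref{eq:layer2}.

\emph{Step 3: case (O2).} Let $\psi_h=Tf$, and let $\psi_\infty,\ell_\infty$ be the solution and layer for the same $\mu$ with $I_h$ replaced by the identity. Step 1 applies to these with $N=\infty$. By \eqref{eq:beta} and \eqref{eq:Z},
\[
\|\nabla(\psi_\infty-\mu^{-1}D^{-1}f)\|^2\le C\mu^{-4}+8\sum_\alpha|\beta_\alpha|^2\sum_\xi\omega^{-2}\le C\mu^{-5/2}.
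\]
For $\phi\in V$ we have
\[
B(\psi_h-\psi_\infty,\phi)=\mu\lb D\psi_\infty,\phi-I_h\phi\rb\le\|D\psi_\infty\|\|\phi\|_\sigma.
\]
Hence $\|\psi_h-\psi_\infty\|_\sigma\le C\mu^{-3/4}$, which gives the first bounds in \eqref{eq:layer1} and \eqref{eq:layer3} and the upper bound on $\|\ell\|$. The second bound in \eqref{eq:layer1} follows from
\[
\lb\ell-\ell_\infty,f\rb=\mu\lb D\psi_h,I_hf-f\rb+\mu\lb\nabla(\psi_h-\psi_\infty),\nabla f\rb=O(\mu^{-1/4}).
\]
For the lower bound let $\chi=\psi_h-\mu^{-1}D^{-1}f$, so that $\chi_y=-g/\mu$ on $\partial\Omega$. Regularity for the clamped problem $\Delta^2\psi_h=-\ell$ gives $\|\chi\|_{H^4}\le C(\|\ell\|+1)$. The trace and interpolation inequalities yield
\[
\mu^{-6}\|g\|_\partial^6\le C\|\chi\|_{H^1}^3\|\chi\|_{H^2}^3\le C\|\chi\|_{H^1}^5\|\chi\|_{H^4}\le C\mu^{-25/4}(\|\ell\|+1).\qedhere
\]
\end{proof}

\subsection{Estimates for the state error}
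On $[t_n,t_{n+1}]$ we write $a,b,E$ for $a_n,b_n,E_n$. For $\phi\in V$ and $\bv=\nabla^\perp\phi$, the errors satisfy
\begin{gather}
\lb\dot\bw,\bv\rb+B(\psi,\phi)=a\lb f,\phi\rb+\lb\tilde R\eta\mathbf e_2-\tbu\cdot\nabla\bw-\bw\cdot\nabla\bu,\bv\rb,\label{eq:E1}\\
\dot\eta+\tbu\cdot\nabla\eta+\tk D\eta+\mu I_h\eta=H:=bp-\bw\cdot\nabla\theta.\label{eq:E2}
\end{gather}
Note that $\|\bv\|=\|\nabla\phi\|$ and $\|\nabla\bv\|=\|D\phi\|$.

\begin{lemma}\label{lem:state}
Suppose $\Lambda^{(0)},\dots,\Lambda^{(n)}\in\PP$. Then on $[t_n+\tau/2,t_{n+1}]$,
\begin{gather}
\|W\|+\|\dot W\|+\sigma^{-1/2}\|\nabla W\|\le CE/\sigma,\label{eq:W}\\
\sigma\|\eta\|+\|D\eta\|\le C(|b|+E/\sigma),\qquad\|\rho-bp\|\le C(\sigma^{-1/2}|b|+E/\sigma).\label{eq:eta}
\end{gather}
\end{lemma}

\begin{proof}
We have $E\le C$. We prove the estimates under the hypothesis
\begin{equation}\label{eq:prep}
\|W(t_n)\|\le E_n,\qquad\|\dot W(t_n^+)\|\le\sigma E_n,
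\end{equation}
which is (A3) when $n=0$, and then show that it propagates.

By \eqref{eq:interp}, $\sigma\|\eta\|^2\le\mu\|I_h\eta\|^2+\|\nabla\eta\|^2$. Hence, for some $c_0\in(0,\frac12]$,
\begin{equation}\label{eq:coer}
\tk\|\nabla\eta\|^2+\mu\|I_h\eta\|^2\ge c_0(\|\nabla\eta\|^2+\sigma\|\eta\|^2).
\end{equation}
Test \eqref{eq:E1} with $\psi$ and \eqref{eq:E2} with $\eta$. Transport by $\tbu$ drops out, and the remaining terms on the right are at most $C\|W\|^2+CE\|W\|$. For large $\sigma$, Lemma \ref{lem:T} and \eqref{eq:coer} give
\begin{equation}\label{eq:energy}
\frac d{dt}\|W\|^2+c_0(\|\nabla W\|^2+\sigma\|W\|^2)\le CE^2/\sigma.
\end{equation}
Consequently, for $t_n\le s\le t\le t_{n+1}$,
\[
\|W(t)\|^2\le E^2e^{-c_0\sigma(t-t_n)}+CE^2\sigma^{-2},\qquad\int_s^t\|\nabla W\|^2\le C(1+t-s).
\]
Now differentiate the equations in time and test with $\dot\psi$ and $\dot\eta$. Integration by parts and Ladyzhenskaya's inequality give
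\[
|\lb\dot\bu\cdot\nabla W,\dot W\rb|\le C\|W\|\|\nabla\dot W\|,\qquad|\lb\dot\bw\cdot\nabla W,\dot W\rb|\le C\|\nabla W\|\|\dot W\|\|\nabla\dot W\|.
\]
The other terms are at most $C(\|W\|+\|\dot W\|+E)\|\dot W\|$. Thus
\begin{equation}\label{eq:energydot}
\frac d{dt}\|\dot W\|^2+(c_0\sigma-C\|\nabla W\|^2)\|\dot W\|^2\le C\|W\|^2+CE^2/\sigma.
\end{equation}
Gronwall's inequality yields $\|\dot W(t)\|^2\le C\sigma^2E^2e^{-c_0\sigma(t-t_n)/2}+CE^2\sigma^{-2}$. This proves the bounds on $W$ and $\dot W$ in \eqref{eq:W}, and inserting them into \eqref{eq:energy} bounds $\nabla W$.

Let $E'=|b|+E/\sigma$ and $t\ge t_n+\tau/2$. Then $\|H\|+\|\dot\eta\|\le CE'$. Testing \eqref{eq:E2} with $\eta$ at this fixed time gives $\|\eta\|\le CE'/\sigma$ and $\|\nabla\eta\|\le CE'\sigma^{-1/2}$. Write \eqref{eq:E2} as $\eta=S(bp+G_2)$, where $S=(\tk D+\mu I_h)^{-1}$. Since $\|\bw\cdot\nabla\eta\|\le C\|\nabla\bw\|\|D\eta\|$,
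\[
\|G_2\|\le CE/\sigma+C\sigma^{-1/2}(E'+\|D\eta\|).
\]
The operators $DS$ and $\mu I_hS=1-\tk DS$ are uniformly bounded on $L^2$, and $\|DSp\|\le C\sigma^{-1/2}$. In case (O1) this is seen from the symbols. In case (O2) it follows from $\|S\|\le C/\mu$, which is a consequence of \eqref{eq:coer}, and from the identity
\[
Sp=p/\mu+S(p-I_hp-\tk Dp/\mu).
\]
Absorbing the small multiple of $\|D\eta\|$, we get $\|D\eta\|\le CE'$. Then $\rho-bp=-\tk bDSp+\mu I_hSG_2$ gives the rest of \eqref{eq:eta}.

Suppose finally that $\Lambda^{(n+1)}\in\PP$. At $t_{n+1}$ the function $W$ is continuous. The derivative $\dot\bw$ jumps by an orthogonal projection of $(a_{n+1}-a_n)\tilde\theta\mathbf e_2$, and $\dot\eta$ jumps by $(b_{n+1}-b_n)(p-D\eta)$. Both jumps have norm at most $C(E_n+E_{n+1})$. Since $E_n\le\sigma^{1/2}E_{n+1}$, we obtain $\|W(t_{n+1})\|\le C\sigma^{-1/2}E_{n+1}$ and $\|\dot W(t_{n+1}^+)\|\le C\sigma^{1/2}E_{n+1}$. For large $\sigma$ these imply \eqref{eq:prep} at $n+1$.
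\end{proof}

\begin{remark}\label{rem:spin}
The inequalities \eqref{eq:energy} and \eqref{eq:energydot} hold for any initial state. If the parameters are kept at $\Lambda^{(0)}$, they give $\limsup_{t\to\infty}(\|W\|+\|\dot W\|)\le CE_0/\sigma$. So (A3) holds for all sufficiently large $t_0$.
\end{remark}

\begin{lemma}\label{lem:vort}
Suppose $\Lambda^{(0)},\dots,\Lambda^{(n)}\in\PP$. Then at time $t_{n+1}$,
\begin{equation}\label{eq:r}
\|\psi-aTf\|_\sigma\le CE\sigma^{-5/4},\qquad\|r-a(f+\ell)\|\le CE\sigma^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:E1}, $\psi=aTf+TG$, where
\[
G(\phi)=\lb-\dot\bw+\tilde R\eta\mathbf e_2-\bu\cdot\nabla\bw-\bw\cdot\nabla\bu,\bv\rb+\lb\bw\cdot\nabla\bv,\bw\rb.
\]
We have $\|\bv\|\le\sigma^{-1/2}\|\phi\|_\sigma$ and $\|\nabla\bv\|\le\|\phi\|_\sigma$. Ladyzhenskaya's inequality and \eqref{eq:W} give
\[
\|G\|_*\le C\sigma^{-1/2}(\|\dot W\|+\|W\|+\|z\|)+C\|\bw\|\|z\|\le CE\sigma^{-3/2}+C\sigma^{-1/2}\|z\|.
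\]
On the other hand, $\|z\|\le CE\sigma^{-3/4}+2\|G\|_*$ by Lemmas \ref{lem:T} and \ref{lem:layer}. For large $\sigma$ the two inequalities imply $\|G\|_*\le CE\sigma^{-5/4}$. Now apply Lemma \ref{lem:T}.
\end{proof}

\section{Convergence and divergence of the RNI algorithm}\label{sec:RNI}

\subsection{Analysis of a single update}

\begin{theorem}\label{thm:step}
Assume (A1)--(A3) and $\sigma\ge\sigma_0$. Suppose that $\Lambda^{(0)},\dots,\Lambda^{(n)}\in\PP$ and $E_n\le\sigma^{1/8}|a_n|$. Then the Rayleigh update in \eqref{def:RNI} is well defined, and if it is carried out,
\begin{equation}\label{eq:step}
|a_{n+1}+M_na_n|\le C\sigma^{-1/4}(1+M_n)E_n.
\end{equation}
Here $M_n\ge0$ and, with $\Gamma=\Gamma(t_{n+1})$,
\[
M_n=\Gamma\,m(\mu,N)\ \text{ in case (O1)},\qquad c\,\Gamma^6\sqrt\mu-C\le M_n\le C\sqrt\mu\ \text{ in case (O2)}.
\]
\end{theorem}

\begin{proof}
In case (O2) define $M_n=\|\ell\|^2/\|f\|^2$. The stated bounds follow from \eqref{eq:layer3} and (A2). Let $e=\sigma^{-1/4}E_n/|a_n|$, so that $\sigma^{-1/4}\le e\le\sigma^{-1/8}$. By Lemmas \ref{lem:layer} and \ref{lem:vort}, in both cases
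\begin{equation}\label{eq:rdec}
r=a_n(f+\ell'),\qquad\lb\ell',f\rb=O(e),\qquad\|\ell'\|=M_n^{1/2}\|f\|+O(e).
\end{equation}
Since $\lb I_hf,r\rb=\lb f,r\rb$ and $\|f\|\ge d$, the denominator in \eqref{def:RNI} is nonzero, and
\[
a_{n+1}=a_n-\frac{\|r\|^2}{\lb f,r\rb}=-a_n\frac{\|\ell'\|^2+\lb\ell',f\rb}{\|f\|^2+\lb\ell',f\rb}=-a_n\big(M_n+O(e(1+M_n))\big).\qedhere
\]
\end{proof}

The temperature error has no comparable layer, so the Prandtl update is accurate.

\begin{lemma}\label{lem:Pr}
Suppose $\Lambda^{(0)},\dots,\Lambda^{(n)}\in\PP$, and let $\varrho=\rho-b_np$ at time $t_{n+1}$. If $|b_n|\|I_hp\|>3\|\varrho\|$, then the Prandtl update passes the test \eqref{def:guard}. Whether or not it passes, the guarded update satisfies
\begin{equation}\label{eq:b}
|b_{n+1}|\le C\|\varrho\|\le C(\sigma^{-1/2}|b_n|+E_n/\sigma)\le C\sigma^{-1/2}E_n.
\end{equation}
\end{lemma}

\begin{proof}
We have $\rho=b_nI_hp+I_h\varrho$. If $|b_n|\|I_hp\|>3\|\varrho\|$, then $|\lb I_hp,\rho\rb|\ge\frac23|b_n|\|I_hp\|^2>0$ and $\|\rho\|\le\frac43|b_n|\|I_hp\|$, so the test is passed. If it fails, therefore, $|b_{n+1}|=|b_n|\le C\|\varrho\|$. If it is passed, then
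\[
|b_{n+1}|=\Big|b_n-\frac{\|\rho\|^2}{\lb p,\rho\rb}\Big|=\frac{|\lb\varrho,\rho\rb|}{|\lb I_hp,\rho\rb|}\le\frac{\|\varrho\|}{\gamma\|I_hp\|}.
\]
The bound on $\varrho$ is \eqref{eq:eta}.
\end{proof}

\subsection{The critical gain}

\begin{theorem}\label{thm:threshold}
Assume (A1)--(A3), and let $\Gamma_-\le\Gamma(t_n)\le\Gamma_+$ for all $n\ge1$. Suppose that the Prandtl update is guarded, or that $\kappa$ is known and never updated. Let $\delta\in(0,1)$ and $\sigma\ge\sigma_0$, where $\sigma_0$ may also depend on $\delta$ and $\Gamma_-$.
\begin{itemize}
\item[(i)] Suppose $\Gamma_->0$, and that either (O2) holds, or (O1) holds with
\[
\mu\le(1-\delta)(\pi\Gamma_-/6)^{1/2}N^{5/2}.
\]
Let $a_0\ne0$ and $|b_0|\le\sigma^{1/8}|a_0|$. As long as the iterates remain in $\PP$, each Rayleigh update is well defined, and each one that is carried out satisfies
\[
|a_{n+1}|\ge(1+\delta/2)|a_n|.
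\]
Hence the iterates leave $\PP$ if no Rayleigh update is skipped. Under any rule for skipping them, the iterates leave $\PP$ or $R^{(n)}$ is eventually constant and different from $R$.
\item[(ii)] Suppose that the Rayleigh update is guarded, and that (O1) holds with $N<\infty$ and
\[
\mu\ge(1+\delta)(\pi\Gamma_+/6)^{1/2}N^{5/2}.
\]
Then for every $\Lambda^{(0)}\in\PP$ the iterates remain in $\PP$, and $E_n\le(1-\delta/2)^nE_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We first check that $M_n\ge1+\delta$. In case (O2) this holds for large $\mu$ by Theorem \ref{thm:step}. In case (O1) let $s=N/\sqrt\mu$. By \eqref{eq:Phi} there is $s_0>0$ such that $\Phi(s)\ge(1-\delta)\frac\pi6s^5$ for $s\le s_0$. For such $s$,
\[
M_n\ge(1-\delta)\frac{\pi\Gamma_-N^5}{6\mu^2}\ge\frac1{1-\delta}\ge1+\delta.
\]
For $s\ge s_0$ we have $M_n\ge\Gamma_-\sqrt\mu\,\inf_{[s_0,\infty]}\Phi\ge2$ once $\sigma$ is large.

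Now suppose $E_n\le\sigma^{1/8}|a_n|$, as holds for $n=0$. If the Rayleigh update is carried out, \eqref{eq:step} gives
\[
|a_{n+1}|\ge M_n(1-C\sigma^{-1/8})|a_n|\ge(1+\delta/2)|a_n|.
\]
Otherwise $a_{n+1}=a_n$. By \eqref{eq:b}, which is trivial when $\kappa$ is known, both $|b_{n+1}|$ and $\sigma^{-1/2}E_n$ are at most $C\sigma^{-3/8}|a_n|$. So $E_{n+1}=|a_{n+1}|$, and the induction continues. The last assertions follow because $\PP$ is bounded.

(ii) By \eqref{eq:Phi}, $\Gamma(t_{n+1})m(\mu,N)\le(1+\delta)^{-2}\le1-\frac34\delta$. In particular $\|\ell\|\le C$ by \eqref{eq:layer2}. Suppose the iterates up to $\Lambda^{(n)}$ lie in $\PP$. If $E_n\le\sigma^{1/8}|a_n|$, then \eqref{eq:rdec} gives
\[
\frac{|\lb I_hf,r\rb|}{\|I_hf\|\|r\|}\ge(1+M_n)^{-1/2}-C\sigma^{-1/8}>\frac12.
\]
The update is therefore carried out, and $|a_{n+1}|\le(1-\delta/2)|a_n|$ by \eqref{eq:step}. If instead $|a_n|<\sigma^{-1/8}E_n$, then $\|r\|\le C\sigma^{-1/8}E_n$ by \eqref{eq:r}. The guard then ensures that
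\[
|a_{n+1}|\le|a_n|+\frac{\|r\|}{\gamma\|I_hf\|}\le C\sigma^{-1/8}E_n.
\]
In both cases, \eqref{eq:b} and $E_n\le C$ show that $\Lambda^{(n+1)}\in\PP$ and $E_{n+1}\le(1-\delta/2)E_n$ for large $\sigma$.
\end{proof}

For a steady flow we may take $\Gamma_-=\Gamma_+=\Gamma$. If $\Gamma>0$, the two parts then locate the critical gain of the guarded scheme at $(1+o(1))(\pi\Gamma/6)^{1/2}N^{5/2}$ as $N\to\infty$. Since $\Gamma\le\frac12$, the choice $\mu\ge N^{5/2}$ falls under part (ii) for every flow satisfying (A1) and (A2).

\begin{remark}
By \eqref{def:ell}, $a\ell$ is the Laplacian of the stationary vorticity error. The term responsible for the failure is thus $\lb I_h\Delta z,I_hz\rb$. It is quadratic in the state error, and such terms are discarded in the derivation of RNI. The scheme $\mathrm{RNI}^+$ of \cite{MMW} retains a viscous term, which is consistent with its observed success, but we do not analyze it here.
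\end{remark}

The layer can also be removed by testing the residual against $f$ rather than against itself. This is the Gauss--Newton update of \cite{NWC}, applied to each equation separately.

\begin{corollary}\label{cor:GN}
Assume (A1)--(A3), $\sigma\ge\sigma_0$, and either (O1) or (O2). Replace \eqref{def:RNI} by
\[
R^{(n+1)}=R^{(n)}-\frac{\lb I_hf,r\rb}{\|I_hf\|^2}\bigg|_{t_{n+1}},\qquad\kappa^{(n+1)}=\kappa^{(n)}-\frac{\lb I_hp,\rho\rb}{\|I_hp\|^2}\bigg|_{t_{n+1}}.
\]
Then the iterates remain in $\PP$, and $E_{n+1}\le C\sigma^{-1/4}E_n\le\frac12E_n$ for all $n$.
\end{corollary}

\begin{proof}
The lemmas of Section \ref{sec:nudged} do not depend on the update rule. By \eqref{eq:layer1}, \eqref{eq:r} and \eqref{eq:interp}, $\lb I_hf,r\rb=a_n\|I_hf\|^2+O(\sigma^{-1/4}E_n)$. By \eqref{eq:eta}, $\lb I_hp,\rho\rb=b_n\|I_hp\|^2+O(\sigma^{-1/2}E_n)$. The claim follows by induction.
\end{proof}

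\section{Application to convection rolls}\label{sec:rolls}

\subsection{The unmodified two-parameter scheme}
Without the guard, a nearly singular Prandtl update could make $|b_{n+1}|$ much larger than $|a_{n+1}|$, and Theorem \ref{thm:step} would cease to apply. We exclude this by computing the next term of the Prandtl denominator, which involves
\[
\Theta=\lb(\nabla^\perp D^{-1}\theta_x)\cdot\nabla\theta,\Delta\theta\rb.
\]

\begin{theorem}\label{thm:literal}
Assume (A1)--(A3) and (O2), and suppose $\Gamma(t_n)\ge\Gamma_->0$ and $|\Theta(t_n)|\ge\Theta_->0$ for $n\ge1$. There are positive constants $c_1,c_2,c_3,C_1,\mu_0$, which may also depend on $\Gamma_-$ and $\Theta_-$, with the following property. Let $\mu\ge\mu_0$, $a_0\neq0$ and
\begin{equation}\label{eq:cone}
|b_0/a_0|\in[0,c_1/\mu]\cup[C_1/\mu,c_2].
\end{equation}
Apply both updates \eqref{def:RNI} at every step. As long as the iterates remain in $\PP$, the updates are well defined and $|a_{n+1}|\ge c_3\sqrt\mu\,|a_n|\ge2|a_n|$. In particular, the iterates leave $\PP$.
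\end{theorem}

\begin{proof}
We take $c_1,c_2\le1$, so that $E_0=|a_0|$. Suppose that $E=E_n=|a_n|$ and that $|b_n/a_n|$ lies in the set \eqref{eq:cone}. Theorem \ref{thm:step} gives $|a_{n+1}|\ge c_3\sqrt\mu E$ for large $\mu$. It suffices to show that the Prandtl update is well defined and that
\begin{equation}\label{eq:goal}
|b_{n+1}|\le c_1c_3\mu^{-1/2}E,
\end{equation}
since then $|b_{n+1}/a_{n+1}|\le c_1/\mu$ and $E_{n+1}=|a_{n+1}|$.

First let $|b|\le c_1E/\mu$. On $[t_n+\tau/2,t_{n+1}]$, Lemma \ref{lem:state} and the embedding $H^2\subset L^\infty$ give
\[
\|\eta\|\le CE\mu^{-2},\qquad\|\rho\|+\|\eta\|_{L^\infty}+\|\dot\eta\|+\|\dot H\|\le CE/\mu,\qquad\|\partial_t\tbu\|\le C.
\]
Differentiate \eqref{eq:E2} in time and test with $\dot\eta$. Using \eqref{eq:coer} and $|\lb\partial_t\tbu\cdot\nabla\eta,\dot\eta\rb|\le C\|\eta\|_{L^\infty}\|\nabla\dot\eta\|$, we find
\[
\frac d{dt}\|\dot\eta\|^2+c_0\mu\|\dot\eta\|^2\le CE^2\mu^{-2}.
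\]
Hence $\|\dot\eta(t_{n+1}^-)\|\le CE\mu^{-3/2}$. By \eqref{eq:layer3} and \eqref{eq:r},
\[
\|\bw-(a/\mu)\nabla^\perp D^{-1}f\|\le CE\mu^{-5/4}.
\]
Now pair \eqref{eq:E2} with $p$ at time $t_{n+1}$, moving all spatial derivatives from $\eta$ to $p$. This gives
\[
\lb I_hp,\rho\rb=\lb p,\rho\rb=b\|p\|^2-\frac a\mu\Theta+O(E\mu^{-5/4}).
\]
Choose $c_1$ so that $c_1\sup_t\|p\|^2\le\Theta_-/4$. Then $|\lb I_hp,\rho\rb|\ge\Theta_-E/(2\mu)$ for large $\mu$. So the update is well defined and $|b_{n+1}|\le CE/\mu$, which implies \eqref{eq:goal} for large $\mu$.

Next let $C_1E/\mu\le|b|\le c_2E$. By \eqref{eq:eta}, $\|\rho-bp\|\le C(\mu^{-1/2}+C_1^{-1})|b|$. For large $C_1$ and $\mu$, Lemma \ref{lem:Pr} shows that the test \eqref{def:guard} is passed, so the update agrees with the guarded one. Thus $|b_{n+1}|\le C(c_2\mu^{-1/2}+\mu^{-1})E$. This implies \eqref{eq:goal} if $c_2$ is small and $\mu$ is large.
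\end{proof}

\subsection{Verification of the hypotheses near onset}
We use the classical bifurcation of rolls between rigid walls, due to Yudovich \cite{Yudovich} and Rabinowitz \cite{Rabinowitz}. Fix $L$ and $\kappa$. Among the positive wavenumbers in $\frac{2\pi}L\mathbb Z$ at which the conductive state first loses stability, let $k$ be the largest. Then for small $\varepsilon$ there are smooth steady solutions of \eqref{eq:RBC}, of period $2\pi/k$ and with $\Psi$ odd in $x$, at Rayleigh numbers $R_\varepsilon$ tending to the critical one. Their temperature is
\begin{equation}\label{eq:rolls}
\theta=1-y+\varepsilon\vartheta(y)\cos kx+O(\varepsilon^2)\quad\text{in }C^2(\overline\Omega),\qquad\vartheta>0\text{ on }(0,1).
\end{equation}

\begin{corollary}\label{cor:rolls}
For all $L,\kappa>0$ and all sufficiently small $\varepsilon\ne0$, the rolls \eqref{eq:rolls} satisfy (A1), $\theta_x\not\equiv0$, $\Gamma>0$ and $\Theta>0$. Hence Theorems \ref{thm:threshold} and \ref{thm:literal} apply to them, for any update times with $t_{n+1}-t_n\ge\tau$ and any initialization satisfying (A3).
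\end{corollary}

\begin{proof}
The first two properties are immediate. Solving the Dirichlet problem for $D^{-1}\theta_x$ gives
\[
g(x,0)=-\varepsilon k\sin kx\int_0^1\vartheta(y)\frac{\sinh k(1-y)}{\sinh k}\,dy+O(\varepsilon^2).
\]
The integral is positive, so $\Gamma>0$. Let $\theta'=\theta-(1-y)$. Then $\nabla\theta=-\mathbf e_2+O(\varepsilon)$ and $\Delta\theta=-D\theta'$, so
\[
\Theta=-\lb\partial_xD^{-1}\theta_x,D\theta'\rb+O(\varepsilon^3)=\|\theta_x\|^2+O(\varepsilon^3)>0.\qedhere
\]
\end{proof}

\begin{remark}
For a general flow, the same formula for $g$ and its counterpart at $y=1$ show when $\Gamma$ vanishes. This happens exactly when every horizontal Fourier coefficient $\hat\theta_k$ with $k\ne0$ is orthogonal on $(0,1)$ to both $e^{ky}$ and $e^{-ky}$. As an indication of size only, the profile $\theta_x=\sin\pi x\sin\pi y$ has $\Gamma=\pi^{-2}$. At the gain $\mu=8000$ used in \cite{MMW}, this gives $\frac12\Gamma\sqrt\mu\approx4.5$.
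\end{remark}

\section{Conclusions}\label{sec:conc}
The finite-dimensional theory of \cite{MMW} starts from bounds on the state error and its time derivative that are proportional to the model error and decay with the gain. For convection with $\mu h^2\le1$, Lemma \ref{lem:state} gives such bounds for velocity and temperature, uniformly in the resolution. Nevertheless RNI diverges on rolls near onset, because it measures the error through the vorticity, where a wall layer dominates. No convergence theorem for this scheme between no-slip walls can therefore allow a large gain chosen independently of the resolution. For spectral data and guarded updates, the best possible condition is $\mu\gtrsim N^{5/2}$.

Two questions remain. We do not know whether $\Gamma$ must stay away from zero along some sequence of times in every persistently convecting flow. We also do not know the critical gain for polynomial observations, where our analysis stops at $\mu h^2=1$.

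\section*{Data availability statement}
No data were generated or analyzed in this work.

\end{document}
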